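# When Is Knowledge Enough? Completeness and Memory Bounds for the Knowledge-Based Subset Construction in Asynchronous MAS

Claude

*Autonomous unpublished manuscript*

## Abstract

The Knowledge-Based Subset Construction provides an incomplete test for the abilities of asynchronous agents with perfect recall. We ask for which objectives the test is complete, and how much memory it misses for the others. We take the construction with a small adjustment for self-loops and overlapping choices.

For a single agent, we answer both questions for every stuttering-invariant ω-regular objective, and every division of the propositions into the agent's own and foreign ones. First, the worst-case number of memory states needed on top of knowledge states of size at most $n$ is bounded, $2^{\Theta(n)}$, or $2^{\Theta(n\log n)}$. The case can be read off a deterministic parity automaton in polynomial time. Secondly, it is decidable whether the construction is complete for an objective. When all propositions are foreign, we describe these objectives explicitly.

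For coalitions of two agents, completeness fails for every objective that is not settled by the initial valuation.

## 1 Introduction

An agent with perfect recall may base its choices on its whole history. A verification tool must replace the history with a finite summary. The most natural summary is the agent's knowledge: the set of global states that it considers possible.

**Knowledge as memory.** Gurov et al. [10] developed this idea for asynchronous multi-agent systems. They expand a system $S$ into a system $S^K$ whose local states are knowledge states, and look for a memoryless strategy in $S^K$. The method accepts any LTL objective without "next," including objectives about the local propositions of other agents. If it finds no strategy, the answer is inconclusive.

**The missing memory.** Can the user tell, from the formula and the owners of its propositions, whether a negative answer can be trusted? If it cannot, how much must be added to knowledge? The answers are sensitive to small changes. Let $o$ be a proposition of the agent and $p$ a proposition of someone else. Knowledge suffices for $\mathrm G\,p$. For $\mathrm{GF}\,o\to\mathrm{GF}\,p$, the agent may need $2^{\Theta(n)}$ further memory states, where $n$ bounds the size of knowledge states. For the converse implication, it may need $2^{\Theta(n\log n)}$.

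**Contribution.** For stuttering-invariant ω-regular objectives, and the construction as given in Section 2.2, we prove the following:

- For one agent, the missing memory is bounded, $2^{\Theta(n)}$, or $2^{\Theta(n\log n)}$. Three patterns in an automaton for the objective determine the case (Theorem 1). The lower bounds hold in two-agent systems with $S^K\cong S$, so iterating the construction does not help.
- For one agent, completeness of the construction for a given objective is decidable (Theorem 10).
- If the objective mentions only foreign propositions, completeness holds exactly for constraints on consecutive valuations combined with reaching an absorbing set. Every other such objective needs at least exponentially many extra states (Theorem 11).
- For a coalition of two agents, every objective not settled by the initial valuation needs unbounded extra memory, even with knowledge states of size two (Proposition 12).

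**Related work.** The subset construction for games is due to Reif [17]. It is complete for parity conditions on observations [4], and parity conditions on hidden states can be reduced to observable ones [3]. Asynchronous two-player games were studied in [2, 16]. The multi-agent construction and its iteration come from [9], which also gives examples of incompleteness. These works treat particular classes of objectives. We know of no earlier classification of individual objectives by the memory needed beyond knowledge.

Such classifications exist under perfect information. Memory for safety objectives is governed by their residuals [6], which inspired our first pattern. Casares and Ohlmann [1] showed that positionality of ω-regular objectives is decidable. Theorem 10 is a counterpart for imperfect information, and uses their result.

The bound $2^{O(n\log n)}$ is a routine application of determinisation, and our matching example follows the permutation arguments of [7, 13]. Our third pattern refines Landweber's condition for deterministic Büchi languages [12]. We also use an automaton of Ryzhikov [18], breakpoints [14], and the classical technique of merging copies of an automaton [5]. The main new steps are Proposition 8 and Lemma 9, which show that the patterns are the only obstacles to smaller memory.

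## 2 Asynchronous Agents and Their Knowledge

We first recall the models of [10, 11], and then define the quantity to be studied.

### 2.1 Systems and Strategies

An *asynchronous multi-agent system*, or simply a *system*, consists of finitely many agents. Agent $i$ has finite sets of local states and events, an initial state, a transition relation, and its own propositions, evaluated on its local states. At each local state it has a nonempty repertoire of *choices*, which are nonempty sets of events. We assume that an event labels a transition from a local state iff it belongs to some choice there.

A global state $g$ is a tuple of local states $g^i$, and $\iota$ is the initial one. In each step, every agent picks a choice. An event can be executed if it belongs to the choices of all the agents that have it. These agents move, and the others stay put. If no event can be executed, the system takes an $\epsilon$-loop.

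The *standard* outcome of a strategy contains all paths compatible with it. The *reactive* outcome allows an $\epsilon$-loop only if the proponents' choices enable no proper event. Our results hold for both. A perfect recall strategy (*iR-strategy*) assigns choices to local histories with consecutive repetitions removed. A memoryless strategy (*ir-strategy*) assigns choices to local states.

Until Section 7.3, the only proponent is agent 1. An *$E$-step* is a step that the outcome permits when agent 1 picks choice $E$. There is always at least one. A step is *silent* if it preserves the local state of agent 1, and *observed* otherwise. It is *external* if it executes a proper event that does not belong to agent 1. External steps are silent and are available under every $E$.

### 2.2 Knowledge States

**Definition (Knowledge states).** Let $cl$ denote closure under external steps. The initial knowledge state is $s_0=cl(\{\iota\})$. Let $s$ be a knowledge state, $E$ a choice at the common local state of agent 1 in $s$, and $l$ a different local state. Then $\Delta(s,E,l)=cl(X)$, where $X$ contains the states $g$ with $g^1=l$ that are reachable from $s$ by silent $E$-steps followed by one observed $E$-step. The nonempty sets obtained in this way are the *knowledge states*. The *width* of the system is their maximal size.

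Call a system *plain* if every proponent has pairwise disjoint choices at each local state, and no self-loops on shared events. In a plain system, silent steps never leave a knowledge state, and an event determines the choice it came from. The definition then gives exactly the local states of agent 1 in the expansion $S^K$ of [10], with the same updates.

For other systems, we absorb self-loops into the update, as in [2]. Some such adjustment is necessary. Let agent 1 have one local state, with shared self-loops $a$ and $b$ in separate choices. Let agent 2 reach $p$ by executing $a$ and then $b$. The original $S^K$ lets agent 1 change its choice after $a$ and enforce $\mathrm F\,p$, although no iR-strategy in $S$ does so.

### 2.3 Objectives and Memory

Fix a finite set $P$ of propositions, divided into *own* ones, which belong to agent 1, and *foreign* ones, which belong to other agents. All systems are assumed to respect this division.

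A *colour* is an element of $C=2^P$. The *own part* of a word over $C$ is obtained by deleting the foreign propositions from each letter. We write $x\approx y$ if $x$ and $y$ have the same own part, and hence the same length.

An *objective* is an ω-regular set $W\subseteq C^\omega$ that is stuttering-invariant: membership is unaffected by replacing each letter with a finite positive number of copies. Every LTL formula without "next" defines an objective. A strategy is *winning* if the colour sequences of all its outcomes belong to $W$.

**Definition (Memory beyond knowledge).** An *$m$-state strategy* maintains the knowledge state and one of $m$ additional memory states. Its choice depends on these two. After an observed step, the new memory state is a function of the old one and of $(s,E,l)$.

We denote by $\mu_W(n)$ the least $m\ge1$ such that, in every system of width at most $n$, if agent 1 has a winning iR-strategy then it has a winning $m$-state strategy. The construction is *complete for $W$* if $\mu_W(n)=1$ for all $n$.

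By Lemma 3 below, completeness is equivalent to the following statement about the original construction: for all plain $S$,

$$S\models_{\mathrm{iR}}\langle\!\langle 1\rangle\!\rangle W\quad\text{iff}\quad S^K\models_{\mathrm{ir}}\langle\!\langle 1\rangle\!\rangle W .$$

## 3 Classification of Objectives

Fix a complete deterministic parity automaton $D$ for $W$, with state set $Q$, initial state $q_0$, and all states reachable. Transitions carry priorities, and a run accepts if its highest recurring priority is even.

Let $L(q)$ be the language accepted from $q$, and call $q$ *live* if $L(q)\neq\emptyset$. The *residual* of a word $x$ is $L(q_0\cdot x)$. For nonempty $u$, let $pr(q,u)$ be the highest priority seen when reading $u$ from $q$. If $q\cdot u=q$, then $u$ is a *loop* at $q$. The loop is *good* if $pr(q,u)$ is even, and *bad* otherwise.

**Definition (Patterns).**

- A *merge* is a pair of nonempty words $x\approx y$, with the same first letter and the same last letter, whose residuals are nonempty and different.
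- A *backlog* consists of states $q,r$ and words $u\approx y\approx v$ such that $u$ is a good loop at $q$, $q\cdot y=r$, $v$ is a bad loop at $r$, and $r$ is live.
- A *relapse* consists of a good loop $u$ and a bad loop $v$ at the same state $q$, with $u\approx v$ and $pr(q,u)<pr(q,v)$.

Intuitively, in a merge, two histories that look alike leave different obligations. In a backlog, an acceptable execution keeps spawning alternatives, each of which must eventually be resolved. In a relapse, an unseen deviation can be tolerated only finitely often. Every relapse is a backlog, with $r=q$ and $y=v$.

**Theorem 1 (Trichotomy).** *Let $W$ be an objective.*

1. *If $D$ has no merge and no backlog, then $\mu_W$ is bounded.*
2. *If $D$ has a merge or a backlog, but no relapse, then $\mu_W(n)=2^{\Theta(n)}$.*
3. *If $D$ has a relapse, then $\mu_W(n)=2^{\Theta(n\log n)}$.*

*The lower bounds hold for plain two-agent systems with $S^K\cong S$. The applicable case can be determined in time polynomial in the size of $D$.*

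The bounds are proved in Sections 4–6. For the last claim, each pattern is a reachability question in a product of at most three copies of $D$, which read letters with equal own parts and record the highest priorities seen. In addition, we need emptiness and equivalence tests for deterministic parity automata, and these are polynomial.

**Example.** Let $o,o'$ be own and $p$ foreign.

| Objective | Pattern | $\mu_W(n)$ |
|---|---|---|
| $\mathrm G\,p$ | none | $1$ (Theorem 11) |
| $\mathrm F\,p\wedge\mathrm G(p\to\mathrm G\,p)$ | none | $1$ (Theorem 11) |
| $\mathrm{GF}\,o\wedge\mathrm{GF}\,o'$ | none | bounded |
| $\mathrm F\,p$ | merge $x=\emptyset\emptyset\emptyset$, $y=\emptyset\{p\}\emptyset$ | $2^{\Theta(n)}$ |
| $\mathrm{GF}\,o\to\mathrm{GF}\,p$ | backlog $u=\{o,p\}$, $y=v=\{o\}$ | $2^{\Theta(n)}$ |
| $\mathrm{GF}\,p\to\mathrm{GF}\,o$ | relapse $u=\emptyset$, $v=\{p\}$ | $2^{\Theta(n\log n)}$ |

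We will twice use the following way of finding a backlog.

**Lemma 2.** *Let $u$ be a good loop at $q$, and let $w\notin L(q)$ be ultimately periodic with $w\approx u^\omega$. If every prefix of $w$ leads from $q$ to a live state, then $D$ has a backlog.*

*Proof.* The sequence of transitions taken on $w$ from $q$ is ultimately periodic. Choose $N$ larger than its preperiod and divisible by both its period and $|u|$. Then $w=yv^\omega$ with $|y|=|v|=N$, and $v$ is a bad loop at the live state $q\cdot y$. Moreover, $u^{N/|u|}\approx y\approx v$. ∎

We also use three standard facts.

- Properties of infinite words definable in monadic second-order logic (MSO) are effectively recognised by deterministic parity automata. If nonempty, they contain an ultimately periodic word [19].
- A Büchi automaton with $k$ states has an equivalent deterministic parity automaton with $2^{O(k\log k)}$ states [15].
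- The winner of a parity game has a memoryless winning strategy [8].

Finally, the *profile* of a nonempty word $u$ is the map $q\mapsto(q\cdot u,pr(q,u))$. There are finitely many profiles. Replacing the factors of an infinite product by words with the same profiles does not affect acceptance.

## 4 Thread Games

In this section, we move to a model in which the unobserved parts of an execution are written on the edges.

**Definition (Thread game).** A *game* has finitely many vertices, all reachable from an initial one. Each vertex has a finite nonempty set of *actions*, and each action has its own finite nonempty set of outgoing *edges*. In each round, the agent picks an action and the opponent picks one of its edges.

Each vertex also has a finite nonempty set of coloured *worlds*, whose colours have the same own part. The initial vertex has one world. An edge $e$ from $z$ to $z'$ carries a finite set of *links* $(g,u,g')$, where $g$ is a world of $z$, $g'$ is a world of $z'$, and $u\in C^+$ ends with the colour of $g'$. We require:

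- **(G1)** The words on one edge are pairwise $\approx$-equivalent.
- **(G2)** Every world of $z'$ is the target of a link of $e$.
- **(G3)** For each action at $z$, every world of $z$ is the source of a link on some edge of that action.

A *thread* of a play is a finite or infinite sequence of links with matching ends, taken from the successive edges of the play. Its word is the initial colour followed by the words of its links. A play is *won* if the words of all its infinite threads belong to $W$.

The *width* of a game is the maximal number of worlds at a vertex. An $m$-state strategy chooses according to the vertex and its memory state, and updates the memory according to the edge taken.

By (G3), a finite thread of a play of a strategy extends to an infinite thread of some play of that strategy. Hence:

**(∗)** *In a play of a winning strategy, every finite thread has a nonempty residual.*

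We say that an edge *exits with $w$* from given worlds if it links just these worlds to a lasso of one-world, one-action, one-edge vertices, so that their threads continue with the ultimately periodic word $w$.

Call a game and a system *equivalent* if they agree on the existence of a winning strategy and, for each $m$, of a winning $m$-state strategy.

**Lemma 3.**

*(a) Every system of width $n$ is equivalent to a game of width $n$.*

*(b) Every game of width $n$, with at most $k$ distinct words on each edge, is equivalent to a plain two-agent system $S$ of width at most $kn$ such that $S^K\cong S$.*

*Proof.* (a) The vertices are the knowledge states, their worlds are their elements, and the actions are the choices. Action $E$ at $s$ has an edge to each nonempty $\Delta(s,E,l)$. A *segment* of this edge is a path from a state of $s$ that consists of silent $E$-steps, an observed $E$-step into $l$, and external steps. We add an initial vertex with world $\iota$ and one edge to $s_0$. Its segments are the paths of external steps from $\iota$.

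The word of a segment lists the colours of all its states, including both ends. On each edge, retain one segment for each pair of ends and each profile that occurs with them. The own part can change only at the observed step, so by repeating letters we can make the retained words $\approx$-equivalent. These are the links. They satisfy (G1) and (G2).

Next, consider $s$, $E$, and $g\in s$ such that an infinite path of silent $E$-steps starts at $g$. For each $q\in Q$, pick an ultimately periodic such path, rejected from $q$ if any such path is. Add to action $E$ an edge that exits from $g$ with its word. Now (G3) holds, because following $E$-steps from $g$ either stays silent forever or reaches an observed step.

Strategies in the system and in the game correspond directly, with the same memory. Every infinite thread is, up to stuttering, an outcome of the corresponding strategy. Conversely, a losing outcome splits into segments, possibly followed by an infinite silent path. Replace each segment by the retained one with the same ends and profile. Replace the silent path, if any, by the one picked for the state of $D$ reached at that point. Up to stuttering, this is a rejected thread of a play of the corresponding strategy.

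(b) Let $\ell_e$ be the length of the words on edge $e$. The local states of agent 1 are the vertices $z$ and the pairs $(e,t)$ with $1\le t\le\ell_e$. Those of agent 2 are the pairs $(z,g)$ with $g$ a world of $z$, and the tuples $(e,t,u,g')$ such that $e$ has a link of the form $(g,u,g')$.

The state of agent 2 determines the global state. Its colour is that of $g$, respectively the $t$-th letter of $u$. By (G1), the own part depends only on the state of agent 1. The foreign propositions belong to agent 2.

Each link $(g,u,g')$ on an edge $e$ from $z$ to $z'$ gives the steps

$$(z,g)\to(e,1,u,g')\to\dots\to(e,\ell_e,u,g')\to(z',g').$$

Every step has a separate event, shared by both agents. Agent 2 always has one choice, containing all its outgoing events. So does agent 1 at $(e,t)$. At $z$, agent 1 has one choice per action, containing the events that begin the edges of that action.

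The system is plain, and by (G3) it has no $\epsilon$-loops. Local histories of agent 1 correspond to plays, and outcomes correspond to threads up to stuttering. Memory updates along an edge compose into a single update. Thus the system is equivalent to the game.

By (G2) and induction, each knowledge state of agent 1 consists of all global states with the given local state. There are at most $kn$ of them. The knowledge states of agent 2 are singletons. Hence $S^K\cong S$. ∎

## 5 Lower Bounds

Each pattern yields a family of games of width $O(n)$ with at most three words per edge. By Lemma 3(b), the next three propositions give the lower bounds of Theorem 1. A link from the initial world *spells* $x$ if that world is coloured by the first letter of $x$ and the link carries the rest.

**Proposition 4.** *A merge yields winnable games of width $2n$ that require $2^n$ memory states.*

*Proof.* Exchanging $x$ and $y$ if needed, choose ultimately periodic words $w_x,w_y$ with $xw_x\in W$, $yw_y\in W$ and $xw_y\notin W$.

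Let vertex $z$ have worlds $(j,b)$ for $1\le j\le n$ and $b\in\{0,1\}$, coloured by the common last letter of $x$ and $y$. Initially, the opponent picks $\beta\in\{0,1\}^n$ by taking one of $2^n$ edges to $z$. On this edge, the link to $(j,b)$ spells $x$ if $b=\beta_j$, and $y$ otherwise.

At $z$, the agent picks an action $\beta'\in\{0,1\}^n$. For each world $(j,b)$, this action has an edge that exits from it with $w_x$ if $b=\beta'_j$, and with $w_y$ otherwise.

Choosing $\beta'=\beta$ wins. If $\beta'_j\ne\beta_j$, the thread through $(j,\beta_j)$ has the word $xw_y$, and the agent loses. So the agent must use $2^n$ different actions at $z$. ∎

**Proposition 5.** *A backlog yields winnable games of width $n+1$ that require at least $(2^n-1)/n$ memory states.*

*Proof.* Consider the nondeterministic automaton with states $1,\dots,n$ and letters $a_1,\dots,a_n$, where

$$a_j(k)=\begin{cases}\{1,\dots,n\}&\text{if }k<j,\\ \{1,\dots,j-1\}&\text{if }k=j,\\ \{k\}&\text{if }k>j.\end{cases}$$

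A word is *mortal* if it maps the set of all states to $\emptyset$. The shortest mortal word has length $2^n-1$ [18, Theorem 4]. Indeed, read a nonempty set $X$ as the number $\sum_{k\in X}2^{k-1}$. The letter $a_{\min X}$ subtracts one, and no other letter decreases the number.

Replacing $(u,y,v)$ by $(uu,yv,vv)$, assume that $y$ and $v$ end with the same letter. Choose a nonempty $x$ with $q_0\cdot x=q$. Let vertex $z$ have worlds $\star,1,\dots,n$. The initial edge leads to $z$. Its link to $\star$ spells $xu$, and its links to the other worlds spell $xy$.

The actions at $z$ are $a_1,\dots,a_n$. Action $a_j$ has an edge back to $z$, with links

$$(\star,u,\star),\qquad(\star,y,k)\ \text{ for all }k,\qquad(k,v,k')\ \text{ for }k'\in a_j(k).$$

It also has an edge that exits from all numbered worlds with a fixed ultimately periodic word of $L(r)$. Conditions (G1)–(G3) hold. The only rejected infinite threads are those that eventually stay among the numbered worlds forever. Hence repeating a mortal word wins.

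Against an opponent who never exits, an $m$-state strategy eventually repeats some word $w$ of actions with $|w|\le m$. Suppose that $w^n$ is not mortal. Then some path labelled $w^n$ is in the same state at two multiples of $|w|$. Repeating this cycle gives a rejected thread. Thus a winning strategy satisfies $nm\ge2^n-1$. ∎

**Proposition 6.** *A relapse yields winnable games of width $n$ that require $n!$ memory states.*

*Proof.* Replacing $(u,v)$ by $(uu,vu)$, assume that both loops end with the same letter. Choose a nonempty $x$ with $q_0\cdot x=q$. Vertices $z$ and $z'$ have worlds $1,\dots,n$. The initial edge leads to $z$, with a link spelling $xu$ to each world.

At $z$, the opponent picks a permutation $\pi$ by taking an edge to $z'$ with links $(k,u,\pi(k))$ for all $k$, and $(k,v,\pi(k'))$ for all $k'<k$. At $z'$, the agent picks a permutation $\rho$. This action has one edge, back to $z$, with links $(k,u,\rho(k))$. A thread is rejected iff it uses $v$ infinitely often.

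Suppose that the agent always picks $\rho=\pi^{-1}$. Then the world at which a thread visits $z$ never increases, and it decreases with each use of $v$. So the agent wins.

A strategy with fewer than $n!$ states never plays $\pi^{-1}$, for some $\pi$. Let the opponent always pick this $\pi$, and consider the $n$ threads that use only $u$. Each round permutes them nontrivially, so some two of them change their relative order infinitely often. Follow one of these two, and whenever it is the higher one at $z$, switch to the other by a $v$-link. The resulting thread is rejected. ∎

## 6 Upper Bounds

By Lemma 3(a), it suffices to consider winnable games of width $n$. We number the worlds of each vertex by elements of $\{1,\dots,n\}$.

A *monitor* is a deterministic parity automaton that reads edges, accepts only won plays, and accepts all plays of some winning strategy. A monitor with $m$ states yields a winning $m$-state strategy: take a memoryless winning strategy in its product with the game.

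### 6.1 Arbitrary Objectives

**Proposition 7.** *For every objective, $\mu_W(n)=2^{O(n\log n)}$.*

*Proof.* A Büchi automaton with $O(n)$ states recognises the lost plays. It guesses a thread, stores its current world and the state of $D$, and eventually guesses and checks an odd highest recurring priority. Determinising and complementing it gives a monitor. ∎

### 6.2 Objectives without a Relapse

The idea is to confine rejected threads to a bounded number of moving regions in which every run rejects. It then suffices to check whether some thread survives in such a region.

**Proposition 8.** *If $D$ has no relapse, then $\mu_W(n)=2^{O(n)}$.*

*Proof.* The *shadow* of an edge is the set of profiles of its words. Consider the finite alphabet of all nonempty sets of profiles that can be represented by pairwise $\approx$-equivalent words. Fix such representatives for each set. This alphabet contains all shadows and does not depend on the game.

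An *arc* of a shadow $\Lambda$ is a triple $(q,p,q')$ with $f(q)=(q',p)$ for some $f\in\Lambda$. A *run* over $\Lambda_0\Lambda_1\dots$ is an infinite sequence of matching arcs from successive shadows, starting at any time. It is *rejecting* if its highest recurring priority is odd. Every infinite thread induces a run, which is rejecting iff the thread is rejected.

A *window* is a triple $B=(p,X,Y)$, where $p$ is an odd priority and $X,Y\subseteq Q$. Put $B\Lambda=(p,X',Y')$, where $X'$ and $Y'$ are the sets of successors of $X$ and $Y$ under the arcs of $\Lambda$ of priority at most $p$. An arc of $\Lambda$ is *inside* $B$ if it has priority at most $p$ and leads from $X\setminus Y$ to $X'\setminus Y'$.

A *trajectory* is a sequence $B_t,B_{t+1},\dots$ with $B_{j+1}=B_j\Lambda_j$. It is *fatal* if every run that is eventually inside it is rejecting. This depends only on the tail of the trajectory.

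**Claim.** *Every rejecting run is eventually inside a fatal trajectory.*

The pairs of a shadow sequence and a run that violate the claim form an MSO-definable set. So it suffices to consider a pair that is periodic from some time $t$, with period $N$.

Let $p$ be the highest recurring priority of the run. Let $H$ be the graph on $\mathbb Z_N\times Q$ formed by the arcs of priority at most $p$, with time $t$ at phase $0$. From time $t$, the run stays in a strongly connected component $K$ of $H$ that contains an arc of priority $p$.

Suppose that $K$ has a closed walk whose highest priority is even, and thus smaller than $p$. At its starting vertex there is also a closed walk with highest priority $p$. Take powers of the two walks of equal length, and spell them using the representatives. They follow the same shadows, so the two words form a relapse. This is impossible. Hence every infinite path in $K$ is rejecting.

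Start a trajectory at time $t$ from $(p,X,Y)$. Here $X$ contains just the current state of the run, and $Y$ contains those $q$ for which $(0,q)$ is reachable from $K$ but lies outside $K$. No path returns to $K$ after leaving it, so the given run stays inside this trajectory.

Any run that is eventually inside the trajectory ends up in a component $K'$ of $H$ that is reachable from $K$ and contains a cycle. Suppose $K'\neq K$. Then $Y$ contains all states of $K'$ at phase $0$, and every vertex of $K'$ has a predecessor in $K'$. By induction, the third component of the window always contains all states of $K'$ at the current phase. This contradicts the run being inside. So $K'=K$, and the trajectory is fatal. The claim follows.

*The monitor.* Take as many numbered pebbles as there are windows, and place one on each window. On an edge with shadow $\Lambda$, each pebble moves from its window $B$ to $B\Lambda$. Where several arrive, the smallest stays. The others are *displaced* to the vacant windows by a fixed rule.

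Along any trajectory, the pebble number never increases. So one pebble eventually follows the trajectory without being displaced. Conversely, a pebble that is displaced only finitely often eventually follows a trajectory.

The monitor also stores the set $\mathit{Reach}$ of pairs (world, state of $D$) reached by the threads so far. For each pebble it stores a subset $Z$, initially equal to $\mathit{Reach}$, and updates it as follows:

- If the pebble is displaced or $Z$ is empty, then $Z$ is *reset* to the new value of $\mathit{Reach}$.
- Otherwise, $Z$ is replaced by its successors under those links whose induced arcs are inside the pebble's window.

We show that a play is lost iff some pebble is reset only finitely often and eventually follows a fatal trajectory.

Given such a pebble, its set $Z$ stays nonempty after the last reset. König's lemma gives an infinite thread whose run is eventually inside the trajectory. This thread is rejected.

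Conversely, take a rejected thread. By the claim, from some time on its run is inside a fatal trajectory that is followed by a fixed pebble. If that pebble is reset after this time, the current pair of the thread enters $Z$. From then on $Z$ always contains the thread's current pair, so there are no further resets.

The stated condition is an MSO-definable property of the sequence of shadows, pebble positions, and reset flags. Neither this alphabet nor the property depends on the game. So its negation is checked by a deterministic parity automaton of constant size. Apart from that automaton and the pebble positions, the monitor stores a constant number of subsets of $\{1,\dots,n\}\times Q$. It therefore has $2^{O(n)}$ states. ∎

### 6.3 Objectives without a Merge or a Backlog

We now show that, in the absence of these two patterns, worlds of the same colour can be identified.

The *outline* of an edge is the triple $(U,\Theta,U')$. Here $U$ and $U'$ are the sets of colours at its source and target. The set $\Theta$ contains $(d,f,d')$ whenever a link with profile $f$ leads from a world of colour $d$ to one of colour $d'$.

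Let $\Omega$ consist of all triples $(U,\Theta,U')$ such that:

- each of $U,U'$ is a nonempty set of colours with a common own part;
- the elements of $\Theta$ have sources in $U$, and their set of targets is $U'$;
- the elements of $\Theta$ can be represented by pairwise $\approx$-equivalent words with the given profiles and last letters.

The set $\Omega$ is finite and contains every outline. It is computable, since the last condition is an emptiness test for a product of finite automata. Fix representatives for each of its elements.

A sequence $(U_j,\Theta_j,U'_j)_{j\ge0}$ is *coherent from $c$* if $U_0=\{c\}$ and $U_{j+1}=U'_j$ for all $j$. A *colour thread* picks elements of $\Theta_0,\Theta_1,\dots$ with matching colours. Its word is $c$ followed by their representatives. A coherent sequence is *successful* if all its finite colour threads have nonempty residuals and all its infinite colour threads are accepted.

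Every thread induces a colour thread with the same profiles. A colour thread, however, may jump between different worlds of the same colour.

**Lemma 9.** *Suppose that $D$ has no merge and no backlog. A strategy in a game is winning iff the outline sequences of all its plays are successful.*

*Proof.* The "if" direction is immediate. For the converse, fix a play of a winning strategy.

Let $d$ be a colour at the $j$-th vertex of the play. By (G2), some thread of length $j$ ends in colour $d$. The words of all such threads are $\approx$-equivalent and have the same first and last letters. Their residuals are nonempty by (∗). As there is no merge, they all have the same residual, say $\mathit{Res}(j,d)$.

Let a link on the next edge lead from colour $d$ to colour $d'$ with word $u$. By (G2), it extends some thread, so

$$\mathit{Res}(j+1,d')=u^{-1}\mathit{Res}(j,d).$$

By induction, every finite *colour* thread of length $j$ that ends in $d$ also has the nonempty residual $\mathit{Res}(j,d)$.

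Suppose that some infinite colour thread is rejected. Call a finite colour thread *endangered* if it extends to a rejected infinite one. By the equality of residuals, this depends only on its length and last colour. Hence there are threads of every length that induce endangered colour threads. Their prefixes do so too. By König's lemma, there is an infinite thread all of whose prefixes are endangered. It is accepted, because the strategy is winning.

We have obtained a coherent sequence and a colour thread with three properties:

1. all finite colour threads of the sequence have nonempty residuals;
2. the chosen colour thread is accepted;
3. all its prefixes are endangered.

These properties are MSO-definable, so some ultimately periodic pair has them. Write the word of its colour thread as $xu^\omega$, cutting between representatives, so that $u$ is a loop at $q_0\cdot x$. This loop is good.

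The prefix $x$ is endangered, so it has a rejected continuation $w$. Since the sequence is ultimately periodic, we can choose $w$ ultimately periodic too. It follows the same outlines as $u^\omega$, so $w\approx u^\omega$. By property 1, every prefix of $xw$ has a nonempty residual. Lemma 2 gives a backlog, a contradiction. ∎

For each initial colour, the successful sequences form an ω-regular language over $\Omega$. By Lemma 9, a deterministic parity automaton for it gives a monitor whose size does not depend on the game. This proves case 1 and completes the proof of Theorem 1.

## 7 Completeness of the Construction

We now determine when no extra memory is needed.

### 7.1 Deciding Completeness

A language $L$ is *positional* if, in every perfect-information game with labelled edges and objective $L$, the proponent has one memoryless strategy that wins from all winning vertices. Unlabelled edges are allowed, provided that they form no infinite path.

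We use two results of Casares and Ohlmann [1, Theorems 3.2 and 3.3]. Positionality of an ω-regular language is decidable. Moreover, it suffices to check it on finite games in which all edges are labelled and the proponent controls all vertices.

**Theorem 10.** *Given an objective $W$ and the division of its propositions, it is decidable whether the construction is complete for $W$.*

*Proof.* If $D$ has a merge or a backlog, the answer is no by Theorem 1. Assume that it has neither.

The obstacle to applying [1] is that outline sequences of plays are coherent, while arbitrary graphs labelled by $\Omega$ also produce incoherent sequences. We assign winners to the latter so that they create no need for memory.

Fix a linear order on sets of colours. Given a colour $c$ and a sequence in $\Omega^\omega$, put $U'_{-1}=\{c\}$. There is a *mismatch* at $j$ if $U_j\ne U'_{j-1}$. It is *downward* if $U_j<U'_{j-1}$. Let $L_c$ contain the successful sequences coherent from $c$, and the sequences whose first mismatch is downward. This language is effectively ω-regular. We prove that the construction is complete iff every $L_c$ is positional.

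*Positionality implies completeness.* Label the edges of a winnable game by their outlines, and let $c$ be its initial colour. All plays are coherent from $c$. By Lemma 9, a strategy wins iff it enforces $L_c$. So a one-state strategy wins, and Lemma 3(a) applies.

*Completeness implies positionality.* Take a finite graph labelled by $\Omega$ and controlled by the proponent. For every winning vertex $b$, fix a path $\pi_b$ from $b$ with label in $L_c$.

Say that $\pi_b$ *visits $z$ with type $U$* if it reaches $z$ after $j\ge0$ edges, without a mismatch among them, and $U=U'_{j-1}$. Let $V$ be the set of vertices so visited by these paths. Let $\tau(z)$ be the least type with which $z$ is visited. An edge from $z$ is *usable* if some $\pi_b$ takes it directly after visiting $z$ with type $\tau(z)$.

Every vertex of $V$ has a usable edge. Let a usable edge lead from $z$ to $z'$ with label $(U,\Theta,U')$. Then $U\le\tau(z)$. If $U=\tau(z)$, then also $z'\in V$ and $U'\ge\tau(z')$. Call the edge *exact* if $U=\tau(z)$ and $U'=\tau(z')$.

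Consider any memoryless strategy that picks usable edges on $V$, started at a winning vertex $b$. We have $\tau(b)\le\{c\}$.

- If $\tau(b)<\{c\}$, the strategy wins by a downward mismatch on the first edge.
- If $\tau(b)=\{c\}$, there is no mismatch while it takes exact edges. If it ever takes an inexact edge, the first mismatch occurs on that edge or the next, and is downward.

Let $V_1\subseteq V$ contain the vertices from which exact edges lead to a usable inexact edge. On $V_1$, follow a shortest such route and take that edge. On $V_0=V\setminus V_1$, all usable edges are exact and stay in $V_0$.

It remains to choose usable edges on $V_0$ that win from the set $I$ of winning vertices $b\in V_0$ with $\tau(b)=\{c\}$. Assume $I\ne\emptyset$. By induction along the path, each $\pi_b$ with $b\in I$ uses only exact edges within $V_0$. So it is coherent and successful.

We build a thread game on $V_0$, keeping only its reachable part.

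- The worlds of $z$ are the colours in $\tau(z)$.
- Each usable edge from $z$ is an action. The action contains that edge, with links given by the representatives of its label.
- For each $d\in\tau(z)$, the action also contains an edge with the single link $(d,d,d)$ to a new one-world vertex $\langle d\rangle$. From such vertices, the agent freely chooses all subsequent colours.
- At a new initial vertex with world $c$, the opponent chooses an edge with link $(c,c,c)$ to any $b\in I$.

The agent wins by following $\pi_b$. While the play stays in $V_0$, its threads are the colour threads of $\pi_b$ with the first letter repeated. Suppose that the opponent moves to $\langle d\rangle$. All threads ending in $d$ have nonempty residuals, and these are equal because there is no merge. The agent then spells a word of the common residual.

By completeness and Lemma 3(b), a one-state strategy wins this game. By Lemma 9 and stuttering invariance, the paths that it selects in $V_0$ from $I$ are successful. We use its choices, and arbitrary usable edges on the rest of $V_0$. The resulting memoryless strategy wins from every winning vertex. ∎

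### 7.2 Foreign Propositions

**Definition (Local objective).** An objective $W$ is *local* if, for every colour $c$, there are a relation $J\subseteq C\times C$ and a set $F\subseteq C$ closed under $J$-successors, such that $W\cap cC^\omega$ is the set of infinite $J$-paths from $c$ that visit $F$.

**Theorem 11.** *The construction is complete for every local objective, under every division of the propositions. If all propositions are foreign and $W$ is not local, then $\mu_W(n)=2^{\Omega(n)}$.*

*Proof.* Let $W$ be local. Consider a winnable game, and take $J$ and $F$ for its initial colour. Call an edge *safe* if, for each of its links, the source colour followed by the link's word is a $J$-path. Call a vertex *final* if all its colours are in $F$. A play that uses only safe edges and visits a final vertex is won.

By (G2) and (∗), every play of a winning strategy uses only safe edges. It also visits a final vertex. Otherwise there would be threads of every length ending outside $F$. They would avoid $F$ altogether, and König's lemma would give an infinite such thread.

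Keep only the vertices and actions that occur in plays of one winning strategy. All remaining edges are safe, and the agent can force a visit to a final vertex. This reachability game has a memoryless winning strategy, which proves the first claim.

For the second, assume that all propositions are foreign and that $D$ has no merge and no backlog. By Theorem 1, it suffices to show that $W$ is local. Fix $c$ and put $W_c=W\cap cC^\omega$. If $W_c$ is empty, take $F=\emptyset$. Otherwise, let $J$ contain the pairs that occur consecutively in words of $W_c$.

All prefixes of words of $W_c$ that end in $d$ have the same residual $\mathit{Res}(d)$. Indeed, we can pad any two to the same length by repeating $d$, and there is no merge. For $(d,d')\in J$ we have $\mathit{Res}(d')=(d')^{-1}\mathit{Res}(d)$. So every finite $J$-path from $c$ to $d$ has the nonempty residual $\mathit{Res}(d)$.

Let $F$ contain those colours $d$ occurring in $W_c$ for which $\mathit{Res}(d)$ contains every $w$ such that $dw$ is a $J$-path. Then $F$ is closed under $J$-successors, and every infinite $J$-path from $c$ through $F$ belongs to $W$.

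Suppose that some word of $W_c$ avoids $F$. Then there is one of the form $xu^\omega$, with $x$ nonempty and $u$ a good loop at $q_0\cdot x$. The last letter of $x$ is not in $F$, so some $J$-path $xw$ lies outside $W$. We can take $w$ ultimately periodic. All prefixes of $xw$ have nonempty residuals, and $w\approx u^\omega$ holds trivially. Lemma 2 gives a backlog, a contradiction. ∎

Thus the local objectives are exactly those for which the construction is complete no matter who owns the propositions.

### 7.3 Coalitions

An objective is *trivial* if membership depends only on the first letter. Strategies are irrelevant for such objectives. For all others, a small coordination game, in the spirit of the examples in [9], rules out a coalitional analogue of Theorem 1. Knowledge states of agent 2 are defined as for agent 1.

**Proposition 12.** *Let $W$ be a nontrivial objective and $m\ge1$. There is a plain two-agent system, with all knowledge states of size at most two, in which coalition $\{1,2\}$ has a winning iR-strategy, but agent 1 needs $m$ memory states beyond knowledge.*

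*Proof.* Choose ultimately periodic words $cw^+\in W$ and $cw^-\notin W$. All events are shared, and the local state of agent 1 determines the global state. The colour remains $c$ until the end of the third step.

1. Both agents have a single choice, and the system enters a state $(\mathit{mode},k)$ with $\mathit{mode}\in\{\mathit{check},\mathit{agree}\}$ and $1\le k\le m$. Agent 2 sees only $k$.
2. The system moves from $(\mathit{check},k)$ to $g_k$, and from every $(\mathit{agree},k)$ to the same state $g_*$. Agent 2 has one local state for all of $g_*,g_1,\dots,g_m$.
3. Agent 1 picks $a$ and agent 2 picks $b$, both from $\{1,\dots,m\}$. Formally, there are events $(g,a,b)$, and each agent's choices fix its own component. Both agents then spell $w^+$ if $g=g_k$ and $b=k$, or if $g=g_*$ and $a=b$. Otherwise they spell $w^-$.

The coalition wins if both agents answer $k$. In any winning strategy, agent 2 must answer $k$, since its knowledge state is $\{g_k,g_*\}$. So agent 1 must answer $k$ at $g_*$, where its knowledge state is $\{g_*\}$ for every $k$. This takes $m$ memory states. ∎

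## 8 Conclusions

For a single agent and a stuttering-invariant ω-regular objective, the worst-case memory missed by the Knowledge-Based Subset Construction has one of three growth rates. The rate can be found from the objective and the ownership of its propositions, before any model is built. One can also decide in advance whether nothing is missed, so that negative answers are conclusive. In the other cases, the monitors of Section 6 restore completeness, with sizes that match the lower bounds up to the constants in Theorem 1.

For coalitions, no bound in terms of the size of knowledge states is possible for any nontrivial objective. We leave open the exact constants in the exponents, and the complexity of deciding completeness from an LTL formula.
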